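# Global Nonparametric Estimation of Arbitrary Conditional Functionals over Convex Classes of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,Y)$ be a random pair such that $X$ has a density on $[0,1]^d$ bounded away from $0$ and $\infty$, and the conditional distribution $P_x$ of $Y$ given $X=x$ lies in a dominated convex class $\mathcal P$. Let $T$ be any nonconstant real functional on $\mathcal P$. Assume that $\theta(x)=T(P_x)$ has order of smoothness $p>0$, and assume nothing else about the dependence of $P_x$ on $x$. Write $\psi(\delta)$ for the infimum of the squared Hellinger distance between members of $\mathcal P$ at which $T$ differs by at least $\delta$. It is proved that $\theta$ has uniformly consistent estimates if and only if $T$ has convex level sets and $\psi$ is positive. In that case the optimal rate for a derivative of order $m<p$ is $\delta_n^{1-m/p}$. Here $\delta_n$ is the point at which $n\delta^{d/p}\psi(\delta)$ crosses $1$ for $L_q$-norms with $1\le q<\infty$, and the point at which it crosses $\log(1/\delta)$ for the $L_\infty$-norm. Consequently Stone's rate for $\theta$ is never beaten, and it is attained exactly by the Hellinger-Lipschitz functionals with convex level sets. If $\theta$ is a sum of functions of at most $d_0$ variables, then $d$ is replaced by $d_0$ for every $q<\infty$.

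*AMS subject classifications:* primary 62G08, 62C20; secondary 62G20.

*Key words and phrases:* conditional functionals, convex level sets, Hellinger modulus, optimal rates of convergence, additive models.

## 1. INTRODUCTION

Stone [24] showed that a conditional mean function of $d$ variables with order of smoothness $p$ can be estimated, together with its derivatives of order $m$, at the optimal rate $n^{-(p-m)/(2p+d)}$. He asked whether the same is true of the conditional median. Chaudhuri [6] proved that it is, for every quantile, in a model with independent errors that need have no moments. He observed that lower bounds in such problems come from the geometry of the family of conditional distributions, in the sense of Donoho and Liu [9]. He also asked whether an additive quantile function can be estimated at the one-dimensional rate.

Behind these results lies a more general question. Suppose that some feature $T$ of the conditional distribution varies smoothly with the regressor, and that nothing is known about how the rest of the distribution varies. For which $T$ can the resulting function be estimated, and how fast? The usual rule of thumb says that a bin of side $h$ supplies $nh^d$ observations, and that $h^p$ should be equated with the error of estimating $T$ from an i.i.d. sample of that size. But the responses in a bin have different conditional distributions, and smoothness of one feature does not make these distributions close.

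This paper settles the question for every real functional on a dominated convex class, when the design density is bounded away from $0$ and $\infty$. If the level sets of $T$ are not convex, or if $T$ is not uniformly continuous in Hellinger distance, no estimate is uniformly consistent, even when the function is known to be constant. On rich enough classes, variances, expected shortfalls and trimmed means are of this kind. For every other functional the rule of thumb is correct up to constants, for the function and its derivatives, in all $L_q$-norms with $q<\infty$. The $L_\infty$-norm requires the expected logarithm. No loss function is assumed to exist, and the Hellinger modulus need not behave like a power. For the same functionals, Stone's dimensionality reduction principle [25, 26] holds in every $L_q$-norm with $q<\infty$.

Convexity of level sets is Osband's necessary condition for $T$ to minimize an expected loss [11, 21], and it is sufficient under regularity conditions [23]. It has been linked to the scope of particular procedures, namely M-estimation [8] and multicalibration [20]. Theorem 3.1 below concerns all estimates. Existing regression theory for general functionals starts from a loss or an estimating equation and imposes regularity on its conditional expectation [1, 4, 5]. Chaudhuri's additive question was answered for quantiles under regularity assumptions on the conditional density [7, 12, 17]. In the one-sample problem, the Hellinger modulus was studied in [9, 22], and functionals of quantile type are estimated by convex tests in [13]. Lower bounds for regression-type problems in terms of divergences appear in [24, 28].

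Two tools are taken from Le Cam [16] and Birgé [2, 3]: tests between convex sets of distributions, and selection by pairwise tests. For a general smooth function we use them to fit a polynomial in each bin. Additive models need a further idea. The modulus says that the conditional distribution moves at least so much when $\theta$ changes, but it gives no upper bound. A small error in one component can therefore have a large effect on the data used for another, and the usual backfitting and two-stage arguments are unavailable. Our estimate instead removes errors in order of increasing size. At each stage the remaining large errors occupy so few cells that they can be searched for at little cost.

## 2. DESCRIPTION OF THE ESTIMATES

Let $\Omega=[0,1]^d$, and let $\|\cdot\|_q$ be the $L_q$-norm on $\Omega$. For a multi-index $u$ write $[u]=u_1+\cdots+u_d$. Fix $p,c>0$ and an integer $1\le d_0\le d$, and let $k$ be the largest integer smaller than $p$. Let $\Theta$ consist of the $k$ times continuously differentiable functions on $\Omega$ that satisfy
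$$|D^u\theta(x)-D^u\theta(x')|\le c|x-x'|^{p-k}\qquad([u]=k)\tag{2.1}$$
and are sums of continuous functions of at most $d_0$ coordinates each. The choice $d_0=d$ imposes no structure, and $d_0=1$ gives the additive model.

Let $\mathcal P$ be a class of probability distributions on a measurable space, and let $T$ be a real function on $\mathcal P$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The conditional distribution of $Y$ is given by a Markov kernel $x\mapsto P_x\in\mathcal P$, and the function $\theta(x)=T(P_x)$ belongs to $\Theta$.

For the construction, suppose that $|T|\le M$. Given $0<\gamma\le\delta$, call $(\mathcal P,T)$ *$(\delta,\gamma)$-separated* if, for all integers $i<j$, there is a bounded measurable function $\xi_{ij}$ such that every $P\in\mathcal P$ satisfies
$$\int e^{\xi_{ij}}dP\le e^{-(j-i)\gamma}\ \text{ if }T(P)\le i\delta,\qquad \int e^{-\xi_{ij}}dP\le e^{-(j-i)\gamma}\ \text{ if }T(P)\ge j\delta.\tag{2.2}$$
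Such a pair is also $(l\delta,l\gamma)$-separated for every positive integer $l$. Proposition 5.2 will supply the functions $\xi_{ij}$ for convex classes.

For functions $g,g'$ on a cube $B\subset\Omega$, define
$$\Delta_\tau(g,g';B)=\frac1{|B|}\int_B\big(|g-g'|-\tau\big)_+\,dx,$$
and omit $B$ when $B=\Omega$. At a point where $g(x)<g'(x)$, put $i=\lceil g(x)/\delta\rceil+1$ and $j=\lfloor g'(x)/\delta\rfloor-1$. Set $\Lambda_{g,g'}(x,y)=\xi_{ij}(y)$ if $i<j$, and $\Lambda_{g,g'}(x,y)=0$ otherwise. Extend the definition to the remaining points by $\Lambda_{g,g'}=-\Lambda_{g',g}$.

Say that $g'$ *defeats* $g$ on $B$ if the sum of $\Lambda_{g,g'}$ over the observations with regressor in $B$ is nonnegative. To *select at scale $\delta$* from a finite set $\mathcal G$ means to take the member of $\mathcal G$ that minimizes
$$r(g)=\max\{\Delta_{4\delta}(g,g';B):\ g'\in\mathcal G\text{ defeats }g\},$$
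with ties broken in a fixed order.

Put $J=\lceil C_0\delta^{-1/p}\rceil$. The constant $C_0$ is chosen so that, on any cube of side $1/J$, a function satisfying (2.1) is within $\delta/2$ of its Taylor polynomial of degree $k$.

The *bin estimate* is used when $d_0=d$. Divide $\Omega$ into $J^d$ equal cubes. For each cube $B$, consider the polynomials of degree at most $k$ that are bounded by $M+\delta$ on $B$. Let $\mathcal G_B$ be a maximal subset of these whose mutual distances in the supremum norm on $B$ exceed $\delta/2$. Select $\hat g_B$ from $\mathcal G_B$ at scale $\delta$, and estimate $D^u\theta$ on $B$ by $D^u\hat g_B$.

The *successive estimate* is defined for every $d_0$. Let $\Theta_M=\{g\in\Theta:\|g\|_\infty\le M\}$, and set
$$\nu=J^{d_0},\qquad b_j=2^{-j^2},\qquad t_j=t_0L^j,\qquad j_*=\min\{j\ge0:b_j\nu<1\},$$
$$\mathcal S_j(g)=\{g'\in\Theta_M:\ \Delta_{t_j\delta}(g,g')\le b_jt_j\delta\}.$$
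The integer constants $t_0$, $L$ and $C_1$ are specified in the Appendix. Take disjoint parts of the sample, numbered $j=0,\dots,j_*$, of sizes $\lfloor2^{-j-1}n\rfloor$. Using part $0$, select $\hat g_0$ at scale $\delta$ from a $\delta$-net of $\Theta_M$. Using part $j+1$, select $\hat g_{j+1}$ at scale $C_1t_j\delta$ from a $C_1t_j\delta$-net of $\mathcal S_j(\hat g_j)$. All nets are taken in the supremum norm, lie in the set being covered, and have minimal size.

Let $\hat\theta$ be a member of $\bigcap_{j\le j_*}\mathcal S_j(\hat g_j)$, or $0$ if this set is empty, and estimate $D^u\theta$ by $D^u\hat\theta$. The sequence $(\hat g_j)$ has finitely many possible values, so all these choices can be fixed in advance.

## 3. MAIN RESULTS

*Condition 3.1.* The regressor $X$ has a density $w$ on $\Omega$ with $1/\lambda\le w\le\lambda$, where $\lambda\ge1$ is fixed.

*Condition 3.2.* The class $\mathcal P$ is convex and is dominated by a $\sigma$-finite measure. The functional $T$ is not constant.

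Let $\mathcal M$ be the set of all design densities and kernels that satisfy Condition 3.1 and the assumptions of Section 2 on $P_x$ and $\theta$. No bound on $T$ is assumed unless stated. A sequence $a_n$ is *achievable* for $D^u\theta$ in $L_q$ if there are estimates $\hat U_n$ and a constant $K$ such that
$$\sup_{\mathcal M}\Pr\{\|\hat U_n-D^u\theta\|_q>Ka_n\}\to0.$$
It is a *lower rate* if, for some $\kappa>0$,
$$\inf_{\hat U_n}\sup_{\mathcal M}\Pr\{\|\hat U_n-D^u\theta\|_q>\kappa a_n\}\to1.$$
It is *optimal* if it has both properties.

Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and define, for $\delta>0$,
$$\psi(\delta)=\inf\{H^2(P,Q):\ P,Q\in\mathcal P,\ |T(P)-T(Q)|\ge\delta\},$$
with $\inf\emptyset=\infty$. The *level sets* of $T$ are the sets $\{P\in\mathcal P:T(P)=t\}$.

**THEOREM 3.1.** *Under Conditions 3.1 and 3.2, the following are equivalent.*

(a) *There are estimates $\hat\theta_n$ with $\sup_{\mathcal M}\Pr\{\|\hat\theta_n-\theta\|_1>\eta\}\to0$ for every $\eta>0$.*

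(b) *Every level set of $T$ is convex, and $\psi(\delta)>0$ for every $\delta>0$.*

*If* (b) *fails, there is $\eta>0$ such that $\sup\Pr\{\|\hat\theta_n-\theta\|_1\ge\eta\}\ge\frac12$ for every $n$ and every estimate. This holds even if the supremum is restricted to uniform $X$ and constant $\theta$.*

When (b) holds, the following two positive sequences tend to zero:
$$\delta_n=\inf\{\delta>0:n\delta^{d_0/p}\psi(\delta)\ge1\},\qquad \bar\delta_n=\inf\{\delta>0:n\delta^{d_0/p}\psi(\delta)\ge\log(1/\delta)\}.$$
From now on, $u$ has at most $d_0$ nonzero entries and $m=[u]<p$.

**THEOREM 3.2.** *Assume Conditions 3.1 and 3.2 and statement* (b).

(i) *For $1\le q<\infty$, the rate $\delta_n^{1-m/p}$ is optimal for $D^u\theta$ in $L_q$.*

(ii) *In $L_\infty$, the sequence $\bar\delta_n^{\,1-m/p}$ is a lower rate, and it is optimal if $d_0=d$. If $d_0<d$, then $\delta_n^{1-m/p}\exp\{K\sqrt{\log(1/\delta_n)}\}$ is achievable for some constant $K$.*

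**COROLLARY 3.1.** *Assume Conditions 3.1 and 3.2, and let $1\le q<\infty$. No sequence of smaller order than $n^{-p/(2p+d_0)}$ is achievable for $\theta$ in $L_q$. That rate is achievable if and only if $T$ has convex level sets and, for some $K$,*
$$|T(P)-T(Q)|\le K\,H(P,Q)\qquad(P,Q\in\mathcal P).$$

The upper bounds come from the next theorem, which requires neither convexity nor domination.

**THEOREM 3.3.** *Assume Condition 3.1 and $|T|\le M$. Let $\delta$ and $\gamma$ depend on $n$, with $\delta\to0$. Suppose that $(\mathcal P,T)$ is $(\delta,\gamma)$-separated and that $n\delta^{d_0/p}\gamma\ge1$.*

(i) *If $d_0=d$, the bin estimate achieves $\delta^{1-m/p}$ in every $L_q$ with $q<\infty$. If moreover $n\delta^{d/p}\gamma\ge\log(1/\delta)$, it achieves this rate in $L_\infty$.*

(ii) *For every $d_0$, the successive estimate achieves $\delta^{1-m/p}$ in every $L_q$ with $q<\infty$. In $L_\infty$ it achieves $\delta^{1-m/p}\exp\{K\sqrt{\log(1/\delta)}\}$ for some constant $K$.*

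## 4. DISCUSSION

(1) The two-point bound for estimating $T$ from $N$ i.i.d. observations is of order $\omega(N)=\inf\{\delta:N\psi(\delta)\ge1\}$ (see [9]). The sequence $\delta_n$ balances $h^p$ against $\omega(nh^{d_0})$, which is the rule of thumb of Section 1. If $\psi(\delta)$ is of exact order $\delta^\beta$, the rate in Theorem 3.2(i) is
$$n^{-(p-m)/(\beta p+d_0)},\tag{4.1}$$
and $\bar\delta_n$ is obtained from $\delta_n$ by replacing $n$ with $n/\log n$. Proposition 5.1 shows that $\beta\ge2$ on a convex class.

(2) *Quantiles.* Fix $a,r_0>0$. Let $\mathcal P$ consist of all distribution functions $F$ whose $\alpha$th quantile $T\in[-M,M]$ satisfies
$$F(T+r)\ge\alpha+a\min(r,r_0),\qquad F(T-r)\le\alpha-a\min(r,r_0)\qquad(r>0).$$
Put $a'=a\min\{1/2,\,r_0/(2M)\}$. For $(j-i)\delta\le2M$, take
$$\xi_{ij}(y)=4a'(j-i)\delta\,\big[\alpha-1\{y\le(i+j)\delta/2\}\big].$$
Hoeffding's lemma bounds both integrals in (2.2) by $\exp\{-2a'^2(j-i)^2\delta^2\}$. For larger $j-i$, one of the two requirements is vacuous and a constant $\xi_{ij}$ suffices. Hence Theorem 3.3 applies with $\gamma=2a'^2\delta^2$ for small $\delta$.

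For bounded $\theta$, this gives the rates in Theorems 3.2(i) and 3.3(i) of [6]. It does so without independent errors, without a conditional density, and without any continuity of $P_x$ in $x$. In the same generality it answers the additive question of [6] affirmatively, for $\theta$ and its derivatives, in every $L_q$ with $q<\infty$.

(3) *Means and indirect observations.* Let $\mathcal P$ consist of the Lebesgue densities $f$ with $\int|y|^{1+a}f\le1$, where $0<a\le1$, and let $T$ be the mean. Hölder's inequality gives
$$\int|y|\,|f-f'|\le\Big\{\int(\sqrt f-\sqrt{f'})^2\Big\}^{a/(1+a)}\Big\{\int|y|^{1+a}(\sqrt f+\sqrt{f'})^2\Big\}^{1/(1+a)}.$$
Moving mass $\varepsilon$ to a distance of order $\varepsilon^{-1/(1+a)}$ shows that this is sharp. So (4.1) holds with $\beta=1+1/a$. See [18] for recent work on heavy-tailed mean regression.

Next, suppose that a latent response $Y^*$ has conditional density at least $1/2$ on $[0,1]$. We see only $Y=(V,1\{Y^*\le V\})$, where $V$ is uniform on $[0,1]$ and independent of $(X,Y^*)$. Let $T$ be the $\alpha$th quantile of $Y^*$. The class of laws of $Y$ and the level sets of $T$ are convex.

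Two latent distribution functions whose quantiles differ by at least $\delta$ are at least $\delta/2$ apart between those quantiles. This gives $\psi(\delta)\ge\delta^3/16$. Comparing $v$ with $v-(\delta-|v-\alpha-\delta|/2)_+$ gives the reverse bound up to a constant. Thus (4.1) holds with $\beta=3$ for quantile regression with current status data. For $m=0$, $q=1$ and $d_0=d$, this agrees with the boundary estimation rate of [19].

(4) *Functionals that cannot be estimated.* Consider all distributions on $\{0,1,4\}$. The unit mass at $1$ has 25% trimmed mean equal to $1$. So does the distribution with masses $5/8$ and $3/8$ at $0$ and $4$. Their equal mixture has trimmed mean $7/8$. By Theorem 3.1, no amount of smoothness of the conditional trimmed mean makes it uniformly estimable.

The variance and the expected shortfall fail in the same way [11]. Apart from boundary cases, means and quantiles are the only distortion functionals with convex level sets [15]. Thus regression analogues of L-estimation, one of the motives in [6], require assumptions on more than the target.

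(5) It is essential that $T$ be real valued. On the distributions on $\{-1,0,1\}$, let $T=(\mu^l,\sigma^2)$, where $\mu$ is the mean, $\sigma^2$ is the variance and $l$ is odd. This functional is Hellinger-Lipschitz, and its level sets are single points.

Divide $\Omega$ into $n^3$ slabs and keep $\sigma^2=1/2$. In each slab let $\mu^l$ equal $\pm\eta^l$, with independent random signs, except on a fraction $n^{-2}$ of the slab where it passes smoothly to zero. Both coordinates satisfy (2.1) if $\eta$ is a small multiple of $n^{-5p/l}$. With uniform $X$, the law of the sample is within $2/n$ in total variation of the law generated by a constant kernel with $\mu=0$ and $\sigma^2=1/2+\eta^2$. Stone's rate therefore fails when $l>10(2p+d)$. The mechanism is the effect of a rough mean on variance estimation, as in [27].

(6) The estimates use knowledge of $p$, $c$ and the functions $\xi_{ij}$, and no computational efficiency is claimed. One gap remains in Theorem 3.2. For $d_0<d$ the exact rate in $L_\infty$ is not determined, and we do not know whether the extra factor can be removed.

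## 5. PROOFS OF THE THEOREMS IN SECTION 3

The letters $C,C_1,c_1,\dots$ denote positive constants that do not depend on $n$, $\delta$, $\gamma$ or the member of $\mathcal M$. The first fact follows from Taylor's formula and the equivalence of norms on a finite dimensional space of polynomials.

*Fact 5.1.* Let $e$ satisfy (2.1), with $2c$ in place of $c$, on a cube $B$ of side $h\le1$. Then $e$ is within $Ch^p$ of its Taylor polynomial of degree $k$ at the center of $B$. Moreover, for $[u]=m\le k$,
$$\sup_B|D^ue|\le Ch^{-m}\Big\{\frac1{|B|}\int_B|e|\,dx+h^p\Big\}.$$

*Fact 5.2* (Fan [10]). Let $F(\xi,z)$ be convex and lower semicontinuous in $\xi$ on a compact convex set, and concave in $z$ on a convex set. Then $\min_\xi\sup_zF=\sup_z\min_\xi F$.

**PROPOSITION 5.1.** *Assume Condition 3.2 and that $\psi$ is positive. Then $T$ is continuous along line segments, and*
$$\psi(l\delta)\ge(2l/\pi)^2\,\psi(\delta)\qquad(l=1,2,\dots).\tag{5.1}$$
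*Also, $T$ is bounded and $\psi(\delta)\le C\delta^2$ for small $\delta$. If the level sets of $T$ are convex, so are the sets $\{T\le t\}$ and $\{T\ge t\}$.*

*Proof.* Let $P,Q\in\mathcal P$ have densities $f,f'$. For $0\le a\le\pi/2$, let $P_a$ have density $f_a=f\cos^2a+f'\sin^2a$. Where $f_a>0$, the Cauchy–Schwarz inequality gives
$$\Big|\frac{\partial}{\partial a}\sqrt{f_a}\Big|=|\sqrt{f'}-\sqrt f|\;\frac{(\sqrt{f'}\sin a)\cos a+(\sqrt f\cos a)\sin a}{\sqrt{f_a}}\le|\sqrt{f'}-\sqrt f|.$$
Hence $H(P_a,P_{a'})\le|a-a'|\,H(P,Q)$. Positivity of $\psi$ means that $T$ is uniformly continuous for $H$, so $T(P_a)$ is continuous in $a$.

Suppose that $T(Q)-T(P)\ge l\delta$. For $0\le i\le l$, let $a_i$ be the first $a$ at which $T(P_a)=T(P)+i\delta$. Two consecutive $a_i$ differ by at most $\pi/(2l)$. Therefore
$$\psi(\delta)\le(\pi/2l)^2H^2(P,Q),$$
which proves (5.1). If $T$ were unbounded, such pairs would exist for all $l$, and $\psi(\delta)$ would vanish. Now fix a pair with $T(Q)-T(P)=D>0$. For $\delta\le D$, the choice $l=\lfloor D/\delta\rfloor$ gives $\psi(\delta)\le(\pi\delta/D)^2$.

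Finally, suppose that $T(P),T(Q)\le t<T(P_a)$. By continuity, $T$ takes the value $t$ on the segment on each side of $P_a$. Then $P_a$ is a mixture of two members of one level set but lies outside it, so that level set is not convex. The argument for $\{T\ge t\}$ is the same. ∎

**PROPOSITION 5.2.** *Under Condition 3.2 and statement* (b), *the pair $(\mathcal P,T)$ is $(\delta,\psi(\delta)/5)$-separated for all small $\delta$.*

*Proof.* Put $\gamma=\psi(\delta)/5$. By Proposition 5.1, $\gamma\le\delta$ for small $\delta$. Fix $i<j$, and put $\varepsilon=(j-i)\gamma$. Let $\mathcal A=\{T\le i\delta\}$ and $\mathcal A'=\{T\ge j\delta\}$. If either set is empty, take $\xi_{ij}=\pm\varepsilon$.

Otherwise both sets are convex. By (5.1) and $4/\pi^2>2/5$, all densities $f\in\mathcal A$ and $f'\in\mathcal A'$ satisfy $\int\sqrt{ff'}\le1-2\varepsilon$. In particular $\varepsilon\le1/2$. Consider
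$$F(\xi,(f,f'))=\int(e^\xi f+e^{-\xi}f')$$
on the weak-star compact ball $\|\xi\|_\infty\le\log(1/\varepsilon)$. It is affine in $(f,f')$. It is convex and weak-star lower semicontinuous in $\xi$, because $\int e^\xi f$ is the supremum of $\int e^\zeta(1+\xi-\zeta)f$ over bounded $\zeta$.

Given $(f,f')$, let $e^\xi$ be the point of $[\varepsilon,1/\varepsilon]$ nearest to $\sqrt{f'/f}$. Then
$$e^\xi f+e^{-\xi}f'\le2\sqrt{ff'}+\varepsilon(f+f'),$$
so $F\le2(1-\varepsilon)$. By Fact 5.2, a single $\xi$ satisfies
$$A+A'\le2(1-\varepsilon),\qquad\text{where}\quad A=\sup_{\mathcal A}\int e^\xi f,\quad A'=\sup_{\mathcal A'}\int e^{-\xi}f'.$$
Adding $\frac12\log(A'/A)$ to $\xi$ makes both suprema equal to $\sqrt{AA'}\le1-\varepsilon\le e^{-\varepsilon}$. ∎

**PROPOSITION 5.3.** *Let $(\mathcal P,T)$ be $(\delta,\gamma)$-separated. Suppose that $N$ i.i.d. observations have a design density on the cube $B$ that is at least $1/(\lambda^2|B|)$. Let the members of the finite set $\mathcal G$ be bounded by $M+2\delta$, and let $g^\circ\in\mathcal G$ satisfy $|g^\circ-\theta|\le\delta$ on $B$. Write $\Delta(g)=\Delta_{4\delta}(g,g^\circ;B)$. If $\hat g$ is selected from $\mathcal G$ at scale $\delta$, then for $z>0$,*
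$$\Pr\{\Delta(\hat g)>z\}\le\sum_{g\in\mathcal G:\ \Delta(g)>z}\exp\{-c_1N(\gamma/\delta)\Delta(g)\},\tag{5.2}$$
*where $c_1$ depends only on $M$ and $\lambda$.*

*Proof.* One of $\hat g$ and $g^\circ$ defeats the other. Hence $\Delta(\hat g)\le\max\{r(\hat g),r(g^\circ)\}=r(g^\circ)$. So $\Delta(\hat g)>z$ implies that some $g$ with $\Delta(g)>z$ defeats $g^\circ$.

Fix $g$. The integers $i,j$ used at $x$ in the definition of $\Lambda_{g^\circ,g}$ satisfy $j-i\ge|g(x)-g^\circ(x)|/\delta-4$. If $g^\circ(x)<g(x)$, then $\theta(x)\le i\delta$. If $g^\circ(x)>g(x)$, then $\theta(x)\ge j\delta$. In either case (2.2) yields
$$E\big[e^{\Lambda_{g^\circ,g}(X,Y)}\mid X=x\big]\le e^{-W(x)},\qquad W=(\gamma/\delta)\big(|g-g^\circ|-4\delta\big)_+.$$
Since $\gamma\le\delta$, we have $0\le W\le2M$. Hence $1-e^{-W}\ge W(1-e^{-2M})/(2M)$, and
$$Ee^{\Lambda_{g^\circ,g}(X,Y)}\le\exp\{-c_1(\gamma/\delta)\Delta(g)\}.$$
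Independence, Markov's inequality and a union bound give (5.2). ∎

*Proof of Theorem 3.3.* Part (ii) is proved in the Appendix. For part (i), let $N_B$ be the number of regressors in the bin $B$. Because $\gamma\le\delta$, we have $nJ^{-d}\ge c_2/\delta$. By the binomial tail bound, with probability tending to one,
$$N_B\ge nJ^{-d}/(2\lambda)\qquad\text{for all }B.$$
Condition on any allocation of the observations to the bins that has this property. The bins are then independent, and Proposition 5.3 applies in each of them. Indeed, the choice of $J$ and the maximality of $\mathcal G_B$ provide a suitable $g^\circ$.

Let $s$ be the dimension of the space of polynomials of degree at most $k$. If $g\in\mathcal G_B$ and $\Delta(g)\le v\delta$, equivalence of norms gives $\sup_B|g-g^\circ|\le C(v+4)\delta$. A comparison of volumes shows that there are at most $C(v+1)^s$ such $g$.

Group the terms of (5.2) according to the integer part of $\Delta(g)/\delta$. Since $N_B\gamma\ge c_3n\delta^{d/p}\gamma\ge c_3$, for every integer $v\ge1$ we obtain
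$$\Pr\{\Delta(\hat g_B)>v\delta\}\le\sum_{l\ge v}C(l+2)^se^{-c_1N_B\gamma l}\le C\exp\{-c_4v\,n\delta^{d/p}\gamma\}.\tag{5.3}$$
Define
$$Z_B=\delta^{m/p-1}\sup_B|D^u(\hat g_B-\theta)|.$$
Fact 5.1 gives $Z_B\le C\{1+\Delta(\hat g_B)/\delta\}$. Thus the $Z_B$ are conditionally independent, and their moments of each order are uniformly bounded.

The $q$th power of the $L_q$-error is at most $\delta^{q(1-m/p)}J^{-d}\sum_BZ_B^q$. As $J\to\infty$, Chebyshev's inequality proves the assertion for $q<\infty$.

If $n\delta^{d/p}\gamma\ge\log(1/\delta)$, the sum of (5.3) over the bins is at most $C\delta^{c_4v-d/p}$. This tends to zero for a large fixed $v$, which proves the assertion for $q=\infty$. ∎

*Proof of Theorem 3.2.* By Proposition 5.1, $T$ is bounded. Take $\delta=2\cdot5^{p/d_0}\delta_n$ and $\gamma=\psi(\delta)/5$. Since $\psi$ is nondecreasing,
$$n\delta^{d_0/p}\gamma\ge n(2\delta_n)^{d_0/p}\psi(2\delta_n)\ge1.$$
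With $\bar\delta_n$ in place of $\delta_n$, the same quantity is at least $\log(1/\delta)$. Proposition 5.2 and Theorem 3.3 now give all the upper bounds.

For the lower bounds, let $X$ be uniform, and let $\delta$ be small enough that $\psi(\delta)\le1/4$. Choose $P,Q$ with
$$T(Q)-T(P)\ge\delta,\qquad H^2(P,Q)\le2\psi(\delta).$$
For $0\le v\le\delta$, let $R_v$ be the first point of the segment from $P$ to $Q$ at which $T=T(P)+v$. It exists by Proposition 5.1. Its mixing weight is nondecreasing in $v$, so $v\mapsto R_v$ is a Markov kernel. Also $R_0=P$ and $H(P,R_v)\le H(P,Q)$.

Choose $d_0$ coordinates that include those involved in $u$. Divide their range into $\nu'=J'^{\,d_0}$ equal cells, where $J'=\lfloor c_5\delta^{-1/p}\rfloor$. Let $\varphi$ be a nonzero infinitely differentiable function with compact support in $(0,1)^{d_0}$ and values in $[0,1]$. Let $\varphi_I$ be its rescaled copy on the cell $I$. For $\zeta\in\{0,1\}^{\nu'}$, put
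$$v_\zeta(x)=\delta\sum_I\zeta_I\varphi_I(x),\qquad P_x=R_{v_\zeta(x)}.$$
Then $\theta=T(P)+v_\zeta$, which belongs to $\Theta$ if $c_5$ is small.

Give $\zeta$ the uniform prior and condition on the regressors. The pairs consisting of $\zeta_I$ and the responses in $I$ are independent over $I$. If $I$ contains $N_I$ observations, the Hellinger affinity between their two possible laws is at least $\{1-2\psi(\delta)\}^{N_I}$. The Bayes error for $\zeta_I$ is at least one quarter of the square of this affinity. At least half of the cells have $N_I\le2n/\nu'$, and in each of them the Bayes error is therefore at least
$$\pi_*=\tfrac14\exp\{-16n\psi(\delta)/\nu'\}\ge\tfrac14\exp\{-C_2n\delta^{d_0/p}\psi(\delta)\}.\tag{5.4}$$
Given all the data, the $\zeta_I$ are independent. So the number of errors of any rule is stochastically at least that of the Bayes rule. It is thus stochastically at least a binomial variable with parameters $\lceil\nu'/2\rceil$ and $\pi_*$.

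Given an estimate $\hat U$ of $D^u\theta$, decide each $\zeta_I$ by minimum $L_1$-distance on the cell $I$. Since $D^u\varphi$ is not identically zero, a wrong decision implies that the average of $|\hat U-D^u\theta|$ over that cell is at least $c_6\delta^{1-m/p}$.

For (i), take $\delta=\delta_n/2$. Then $\pi_*\ge\frac14e^{-C_2}$. With probability tending to one, a fixed positive fraction of the decisions are wrong. This gives the lower rate in $L_1$, and hence in every $L_q$.

For (ii), take $\delta=\kappa\bar\delta_n$ with $\kappa\le1/2$. Then
$$n\delta^{d_0/p}\psi(\delta)\le(2\kappa)^{d_0/p}\,n(\bar\delta_n/2)^{d_0/p}\psi(\bar\delta_n/2)\le(2\kappa)^{d_0/p}\log(1/\delta).$$
For small $\kappa$, (5.4) gives $\nu'\pi_*\to\infty$. With probability tending to one, at least one decision is wrong. This gives the lower rate in $L_\infty$. ∎

*Proof of Theorem 3.1.* Theorem 3.2 shows that (b) implies (a). Suppose that (b) fails, and let $X$ be uniform.

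If $\psi(\delta)=0$ for some $\delta>0$, there are constant kernels whose values of $\theta$ differ by at least $\delta$ and whose sample laws are arbitrarily close in total variation. The last assertion of the theorem follows with $\eta=\delta/2$.

Otherwise there are $P,Q$ and $R=(1-a)P+aQ$ with $T(P)=T(Q)=t$ and $T(R)=t'\ne t$. Divide $\Omega$ into $l$ equal slabs. Independently in each slab, let the kernel equal $P$ with probability $1-a$ and $Q$ with probability $a$. Every resulting kernel has $\theta\equiv t$.

If the regressors fall in distinct slabs, the responses are independent with distribution $R$. Hence the mixed law of the sample is within $n^2/l$ in total variation of its law under the constant kernel $R$, for which $\theta\equiv t'$. Put $\eta=|t-t'|/2$. The events $\{\|\hat\theta_n-t\|_1<\eta\}$ and $\{\|\hat\theta_n-t'\|_1<\eta\}$ are disjoint. So the supremum in the theorem is at least $(1-n^2/l)/2$. Now let $l\to\infty$. ∎

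*Proof of Corollary 3.1.* By Theorem 3.1 we may assume (b). Write $\rho=p/(2p+d_0)$. Proposition 5.1 gives $\delta_n\ge c_7n^{-\rho}$, which proves the first assertion. If $T$ is Hellinger-Lipschitz, then $\psi(\delta)\ge\delta^2/K^2$, and so $\delta_n\le Cn^{-\rho}$.

Conversely, suppose that $n^{-\rho}$ is achievable. Theorem 3.2 forces $\delta_n\le Cn^{-\rho}$ for large $n$. At $\delta=2Cn^{-\rho}$ we therefore have
$$\psi(\delta)\ge n^{-1}\delta^{-d_0/p}=c_8\delta^2.$$
By monotonicity, the same bound holds for all small $\delta$ with a smaller constant. Since $\psi$ is positive and $T$ is bounded, $T$ is Hellinger-Lipschitz. ∎

## APPENDIX

We prove Theorem 3.3(ii). Its hypotheses imply that $n\gamma\ge c_9\nu$ and $n\ge1/\delta$. Also, $j_*\le C\sqrt{\log(1/\delta)}$. Thus, for large $n$, part $j$ of the sample contains at least $2^{-j-2}n$ observations for every $j\le j_*$.

*Step 1.* For a set $S$ of coordinates, let $E_S$ integrate out the coordinates not in $S$. If $e$ is a sum of functions of at most $d_0$ coordinates, its Hoeffding decomposition is
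$$e=\sum_{|S|\le d_0}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}E_{S'}e.$$
Consequently
$$\|e\|_\infty\le C\max_{|S|=d_0}\|E_Se\|_\infty.\tag{A.1}$$
Each $E_S$ preserves (2.1) and the bound $M$.

By the theorem of Kolmogorov and Tikhomirov [14], the functions of $d_0$ variables that satisfy (2.1) and are bounded by $M$ can be divided into at most $\exp(C\delta^{-d_0/p})$ sets of diameter at most $\delta$ in the supremum norm. Applying this with a small multiple of $\delta$ and using (A.1), we see that $\Theta_M$ has a $\delta$-net with at most $e^{C\nu}$ members.

*Step 2.* We claim that there are constants $C$ and $C_1$, with $C_1$ an integer, for which the following holds. For all $g\in\Theta_M$, $t\ge1$ and $0<b\le1$, the set
$$\mathcal S=\{g'\in\Theta_M:\ \Delta_{t\delta}(g,g')\le bt\delta\}$$
can be divided into at most
$$\exp\{Cb\nu\log(e/b)\}\tag{A.2}$$
sets of diameter at most $C_1t\delta$ in the supremum norm. If $b\nu<1$, then $\mathcal S$ itself has diameter at most $C_1t\delta$.

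To prove this, fix $g'\in\mathcal S$ and $|S|=d_0$, and put $e=E_S(g'-g)$. By Jensen's inequality, $\int(|e|-t\delta)_+\le bt\delta$. Divide $[0,1]^{d_0}$ into $\nu$ cells $I$ of side $1/J$, and let
$$z_I=\frac1{t\delta|I|}\int_I(|e|-t\delta)_+.$$
Then $\sum_Iz_I\le b\nu$, and the average of $|e|$ over $I$ is at most $(1+z_I)t\delta$.

Expand $e$ in a Taylor polynomial at the center $x_I$ of $I$, in the variables $J(x-x_I)$. Let $s$ now be the number of its coefficients. By Fact 5.1, each coefficient is at most $C_3(1+z_I)t\delta$ in absolute value. Divide the coefficients by $4sC_3t\delta$ and round them toward zero. If $z_I<1$, all the resulting integers vanish. If $z_I\ge1$, their absolute values sum to at most $z_I$.

We have thus assigned to $(g',S)$ an integer vector of length $s\nu$ whose $\ell_1$-norm is at most $A=\lfloor b\nu\rfloor$. The number of such vectors is at most
$$2^A\binom{s\nu+A}{A}.$$
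This equals $1$ if $b\nu<1$, and is otherwise at most $\exp\{Cb\nu\log(e/b)\}$.

Suppose that $g'$ and $g''$ are assigned the same vector for every $S$. Their corresponding Taylor coefficients differ by at most $8sC_3t\delta$, and the Taylor remainders are at most $C\delta$. So $\|E_S(g'-g'')\|_\infty\le Ct\delta$ for every $S$. The claim follows from (A.1), since the number of sets $S$ is fixed.

*Step 3.* Take $L=\max(16,5C_1)$. We show that, for a sufficiently large constant $t_0\ge5$,
$$\Pr\{\theta\in\mathcal S_j(\hat g_j)\text{ for all }j\le j_*\}\to1\tag{A.3}$$
uniformly over $\mathcal M$.

For $j=0$, apply Proposition 5.3 with $B=\Omega$ and the net of Step 1. Since $n\gamma\ge c_9\nu$, with probability at least $1-e^{-\nu}$ we have $\Delta_{4\delta}(\hat g_0,g^\circ)\le C\delta$. Hence $\Delta_{5\delta}(\hat g_0,\theta)\le C\delta$, and $\theta\in\mathcal S_0(\hat g_0)$ if $t_0\ge C$.

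Now let $j<j_*$, so that $b_j\nu\ge1$. Condition on parts $0,\dots,j$ of the sample, and suppose that $\theta\in\mathcal S_j(\hat g_j)$. Put $\delta'=C_1t_j\delta$ and $\gamma'=C_1t_j\gamma$. The pair $(\mathcal P,T)$ is $(\delta',\gamma')$-separated, and $\gamma'/\delta'=\gamma/\delta$.

The net $\mathcal G$ used at this stage contains a function $g^\circ$ within $\delta'$ of $\theta$. By (A.2),
$$\log\#\mathcal G\le C(1+j^2)b_j\nu.$$
The number $N$ of new observations satisfies $N\gamma\ge c_92^{-j-3}\nu$. Apply Proposition 5.3 with
$$z=\frac{\delta\,(\log\#\mathcal G+b_j\nu+j)}{c_1N\gamma}.$$
Because $j\le jb_j\nu$, we have
$$z\le C2^j(1+j^2)b_j\delta\le C_44^jb_j\delta,$$
where $C_4$ does not depend on $t_0$. Except with conditional probability $\exp(-b_j\nu-j)$, therefore,
$$\Delta_{5\delta'}(\hat g_{j+1},\theta)\le\Delta_{4\delta'}(\hat g_{j+1},g^\circ)\le C_44^jb_j\delta.$$

Our choice of $L$ gives $5\delta'\le t_{j+1}\delta$ and
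$$b_{j+1}t_{j+1}=2^{-2j-1}b_j\,t_0L^{j+1}\ge4^jb_jt_0.$$
Thus $\theta\in\mathcal S_{j+1}(\hat g_{j+1})$ provided that $t_0\ge C_4$. The total probability of failure is at most
$$e^{-\nu}+\sum_{j\ge0}\exp(-2^{-j^2}\nu-j).$$
This tends to zero by dominated convergence, since $\nu\to\infty$. So (A.3) holds.

*Step 4.* On the event in (A.3), both $\hat\theta$ and $\theta$ belong to every $\mathcal S_j(\hat g_j)$. Write $e=\hat\theta-\theta$. For $j\le j_*$,
$$\int(|e|-2t_j\delta)_+\,dx\le2b_jt_j\delta.$$
Hence the set $\{|e|>3t_j\delta\}$ has measure at most $2b_j$. Since $b_{j_*}\nu<1$, the last assertion of Step 2 gives
$$\|e\|_\infty\le C_1t_{j_*}\delta\le t_{j_*+1}\delta\le\delta\exp\{C\sqrt{\log(1/\delta)}\}.\tag{A.4}$$
For every $q<\infty$, it follows that
$$\int|e/\delta|^q\,dx\le(3t_0)^q+2\sum_{j=0}^{j_*}(3t_0L^{j+1})^q\,2^{-j^2}.\tag{A.5}$$
The series on the right converges when extended to all $j$, so $\|e\|_q\le C\delta$.

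Finally, $e$ satisfies (2.1) with constant $2c$. Apply Fact 5.1 on the $J^d$ cubes of side $1/J$, and use Jensen's inequality. This gives
$$\|D^ue\|_q\le C\delta^{-m/p}\big(\|e\|_q+\delta\big)\qquad(1\le q\le\infty).$$
Together with (A.4) and (A.5), this proves Theorem 3.3(ii). ∎

## REFERENCES

[1] ATHEY, S., TIBSHIRANI, J., AND WAGER, S. (2019). Generalized random forests. *Ann. Statist.* **47** 1148–1178.

[2] BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

[3] BIRGÉ, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

[4] CARROLL, R. J., RUPPERT, D., AND WELSH, A. H. (1998). Local estimating equations. *J. Amer. Statist. Assoc.* **93** 214–227.

[5] CATTANEO, M. D., FENG, Y., AND SHIGIDA, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

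[6] CHAUDHURI, P. (1991). Global nonparametric estimation of conditional quantile functions and their derivatives. *J. Multivariate Anal.* **39** 246–269.

[7] DE GOOIJER, J. G., AND ZEROM, D. (2003). On additive conditional quantiles with high-dimensional covariates. *J. Amer. Statist. Assoc.* **98** 135–146.

[8] DIMITRIADIS, T., FISSLER, T., AND ZIEGEL, J. (2024). Characterizing M-estimators. *Biometrika* **111** 339–346.

[9] DONOHO, D. L., AND LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

[10] FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

[11] GNEITING, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* **106** 746–762.

[12] HOROWITZ, J. L., AND LEE, S. (2005). Nonparametric estimation of an additive quantile regression model. *J. Amer. Statist. Assoc.* **100** 1238–1249.

[13] JUDITSKY, A., AND NEMIROVSKI, A. (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inf. Inference* **9** 423–453.

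[14] KOLMOGOROV, A. N., AND TIKHOMIROV, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* **17** 277–364.

[15] KOU, S., AND PENG, X. (2016). On the measurement of economic tail risk. *Oper. Res.* **64** 1056–1072.

[16] LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

[17] LEE, Y. K., MAMMEN, E., AND PARK, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. *Ann. Statist.* **38** 2857–2883.

[18] LI, Y., AND NEYKOV, M. (2026). Minimaxity in robust nonparametric regression: From heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

[19] MAMMEN, E., AND TSYBAKOV, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.

[20] NOAROV, G., AND ROTH, A. (2023). The statistical scope of multicalibration. In *Proc. 40th International Conference on Machine Learning.*

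[21] OSBAND, K. (1985). *Providing Incentives for Better Cost Forecasting.* Ph.D. thesis, University of California, Berkeley.

[22] POLYANSKIY, Y., AND WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[23] STEINWART, I., PASIN, C., WILLIAMSON, R., AND ZHANG, S. (2014). Elicitation and identification of properties. In *Proc. 27th Conference on Learning Theory*, 482–526.

[24] STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

[25] STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

[26] STONE, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* **22** 118–171.

[27] WANG, L., BROWN, L. D., CAI, T. T., AND LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.

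[28] YATRACOS, Y. G. (1988). A lower bound on the error in nonparametric regression type problems. *Ann. Statist.* **16** 1180–1187.
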